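# Longest Chains of DFA Languages via Shared Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** To learn a deterministic finite automaton (DFA) from positive examples only, the state-of-the-art symbolic algorithm repeatedly replaces its current DFA by one with at most $n$ states and a strictly smaller language. We ask how long such a descent can last. Over $\sigma$ letters, the word-counting metric of Bordais and Neider gives the bound $O(\sigma^{2n-2})$. We prove that the longest chain of $n$-state languages has between $\sigma^{n-1}$ and $2(3\sigma+7/2)^{n-1}$ members. Up to a constant factor in the base, this is the square root of the word-counting bound, and no count over a fixed set of words can establish it. At the same precision, we obtain the worst-case number of SAT calls of the symbolic algorithm and the optimal number of mind changes for identifying $n$-state languages from positive data. The upper bound extends to unambiguous automata, but not to nondeterministic ones.

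## 1 Introduction

The traces of a black-box system show some of its possible behaviors and none of its impossible ones. A model of such a system must therefore often be learned from a finite set $\mathcal P$ of positive examples. For deterministic finite automata (DFAs), Avellaneda and Petrenko [AP18] made this task precise. One fixes a bound $n$ on the number of states and asks for a DFA accepting $\mathcal P$ whose language is minimal for inclusion.

The symbolic algorithm of Roy et al. [RGB+23] solves this task by descent. It begins with the language of all words and keeps asking a SAT solver for an admissible DFA with a strictly smaller language. Its number of calls is thus the length of a chain of languages, each accepted by a DFA with at most $n$ states.

Bordais and Neider [BN25] score a DFA by the number of words of length at most $2n-2$ that it accepts. This score strictly decreases along a descending chain, so over $\sigma\ge2$ letters a chain has $O(\sigma^{2n-2})$ members. They also show that the length $2n-2$ cannot be lowered. However, this tightness concerns a single pair of DFAs, and does not tell us how many pairs fit into one chain. Hence our question: *how long can a chain of $n$-state languages be, and does word counting measure this length correctly?*

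**Our contributions.** Let $H_\sigma(n)$ be the maximal length of such a chain. Our main result (Theorem 4) is that, for all $\sigma\ge2$ and $n\ge1$,
$$\sigma^{n-1}+1\;\le\;H_\sigma(n)\;\le\;2\,(3\sigma+7/2)^{n-1}.$$
In particular, for fixed $n$, the degree of growth in $\sigma$ is exactly $n-1$, half of what word counting suggests. The lower bound is elementary, and most of the work goes into the upper bound. The latter improves exponentially on word counting when $\sigma\ge4$. A separate argument gives a much smaller exponential improvement for $\sigma=2,3$ (Theorem 5).

This has two consequences for learning. First, it determines the worst case of the symbolic algorithm up to a constant factor in the base (Proposition 6). Second, it does the same for the number of mind changes needed to identify an $n$-state language from positive data (Proposition 7).

We also show that word counting cannot reach our upper bound. Every weighted count whose minimization guarantees language-minimality must involve at least $\lfloor\sigma/3\rfloor^{2n-2}$ words (Theorem 14). Finally, the upper bound holds for unambiguous automata with exponent $n$, whereas nondeterministic automata admit far longer chains (Proposition 15).

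**Related work.** To our knowledge, $H_\sigma(n)$ has not been studied before, and the best upper bound available is the one above, which goes back to Moore's bound on distinguishing words [Moo56]. Flammarion et al. [FPP+26] sort DFAs by their height in the inclusion order, for language generation with bounded memory. They only need to bound this height by the number of DFAs. Chains inside the transition semigroup of a single automaton are a different subject, studied in [FK17]. The link between chains and mind changes is well known, see [LS06].

Our proof borrows the observation tables of Angluin [Ang87], in the linear-algebraic form used for multiplicity automata [BBB+00]. It also uses the principle behind the conformance tests of Vasilevskii and Chow [Vas73, Cho78]: if a hypothesis first fails on a long test, then many states are missing from it. These works treat one target at a time. What we add is a way to share counterexamples among the members of a chain, and an amortized count of the resulting tables.

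## 2 Definitions and notations

We write $[i,j]$ for $\{i,\dots,j\}$.

**Alphabet and automata.** Throughout, $\Sigma=\{0,\dots,\sigma-1\}$ with $\sigma\ge2$, and $\epsilon$ is the empty word. For a word $x$, we write $x_j$ for its $j$-th letter and $x=x_{\le j}\,x_{>j}$ with $|x_{\le j}|=j$.

DFAs are complete. An *$n$-state language* is the language $\mathcal L(\mathcal A)$ of a DFA $\mathcal A$ with at most $n$ states. As in [BN25], $\mathsf{Rec}(\mathcal P,n)$ is the set of such DFAs that accept all words of $\mathcal P$. A member of this set is *language-minimal* if no other member accepts a strictly smaller language. Nondeterministic automata (NFAs) may have several initial states. An NFA is *unambiguous* if every word has at most one accepting run.

We use two classical facts ([Moo56], see also [BN25, Appendix A]). In a minimal DFA with at most $n$ states, distinct states are distinguished by a word of length at most $n-2$. Distinct $n$-state languages differ on a word of length at most $2n-2$.

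**Chains and dimension.** Let us define the quantity that we study.

**Definition 1.** A *chain* is a set of languages totally ordered by inclusion. Its *length* is its number of members. We let $H_\sigma(n)$ be the maximal length of a chain of $n$-state languages over $\Sigma$.

Our upper bound depends on automata only through the following notion.

**Definition 2.** Let $f\colon\Sigma^*\to\{0,1\}$ be the indicator function of a language $L$. The *residuals* of $L$ are the functions $v\mapsto f(uv)$, for $u\in\Sigma^*$. The *dimension* of $L$ is the dimension of their affine hull over $\mathbb R$.

The next lemma is a form of the standard rank bound [Sch78].

**Lemma 3.** An $n$-state language has dimension at most $n-1$. The language of an unambiguous NFA with $n$ states has dimension at most $n$.

*Proof.* In the first case there are at most $n$ residuals. In the second case, the states reached by a word $u$ accept pairwise disjoint languages, and the residual of $u$ is the sum of their indicator functions. All residuals thus lie in the span of $n$ functions. ∎

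## 3 The length of the longest chain

We can now state our main result.

**Theorem 4.** For all $\sigma\ge2$ and $n\ge1$, we have $\sigma^{n-1}+1\le H_\sigma(n)\le2(3\sigma+7/2)^{n-1}$.

*Proof.* The upper bound follows from Lemma 3 and Theorem 8, which is proved in Section 4.

For the lower bound, we use the usual automata that compare a base-$\sigma$ number with a constant. Let $\mathsf{val}(\epsilon):=0$ and $\mathsf{val}(wa):=(a+\mathsf{val}(w))/\sigma$, so that $0\le\mathsf{val}(w)<1$. For $\theta=j/\sigma^{n-1}$ with $j\in[0,\sigma^{n-1}]$, let
$$L_\theta:=\{w\mid\mathsf{val}(w)<\theta\}.$$
Every such $\theta<1$ is the value of a word of length $n-1$. Hence these languages form a chain of length $\sigma^{n-1}+1$, from $\emptyset$ to $\Sigma^*$.

Let $0<\theta<1$, and let $Z$ be the set of non-zero fractional parts of $\theta,\sigma\theta,\sigma^2\theta,\dots$ Since $|Z|\le n-1$, the points of $Z$ divide $[0,1)$ into at most $n$ intervals of the form $[c,c')$. Each map $y\mapsto(a+y)/\sigma$ sends each interval into a single interval. Indeed, if $(a+y)/\sigma<c\le(a+y')/\sigma$ with $c\in Z$, then $y<\sigma c-a\le y'$, and $\sigma c-a\in Z$. As $\theta\in Z$, these intervals are the states of a DFA for $L_\theta$. ∎

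We have $3\sigma+7/2<\sigma^2$ exactly when $\sigma\ge4$. Word counting is also exponentially loose for the two remaining alphabets, as we prove in Appendix A.

**Theorem 5.** For every $\sigma\ge2$, there is $c<\sigma^2$ such that $H_\sigma(n)=O(c^n)$.

Before proving the upper bound, we discuss what Theorem 4 means for learning.

**The symbolic algorithm.** At each step, the solver may return any DFA of $\mathsf{Rec}(\mathcal P,n)$ whose language is strictly smaller than the current one. A *run* is a possible sequence of answers, including the final negative one.

**Proposition 6.** Every run of the symbolic algorithm makes at most $2(3\sigma+7/2)^{n-1}$ calls. For $\mathcal P=\{\epsilon\}$, some run makes at least $\sigma^{n-1}$ calls. For *every* finite non-empty $\mathcal P$, some run makes at least $\sigma^{n-3}/|\mathcal P|$ calls.

*Proof.* A run makes one call for each language that it visits, and these languages form a chain. Conversely, a run can follow any chain of $n$-state languages that descends from $\Sigma^*$ and whose members contain $\mathcal P$. The first claim thus follows from Theorem 4, and the second from the languages $L_\theta$ with $\theta>0$.

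For the third claim, let $r$ be least with $\sigma^r>|\mathcal P|$. Then $\sigma^{n-2-r}\ge\sigma^{n-3}/|\mathcal P|$, so we may assume $n\ge r+2$. Choose $u\in\Sigma^r$ that is a prefix of no word of $\mathcal P$. For $x\in u\Sigma^{n-2-r}$, let $R_x$ be the set of words with a prefix $x_{\le j-1}a$, where $r<j\le n-2$ and $a<x_j$.

The complement of $R_x$ contains $\mathcal P$. It is accepted by a DFA whose states are the $n-2$ proper prefixes of $x$ and two sinks. If $x$ precedes $x'$ lexicographically, then $R_x\subseteq R_{x'}$ and $x\in R_{x'}\setminus R_x$. For the first $x$, the set $R_x$ is empty. We thus obtain a suitable chain of length $\sigma^{n-2-r}$. ∎

**Mind changes.** In Gold's model [Gol67], a learner reads an enumeration of the target language, possibly with pauses, and must converge to that language. It may abstain before its first conjecture. A *mind change* occurs when it replaces its conjecture by another language.

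**Proposition 7.** The least worst-case number of mind changes of a learner that identifies all $n$-state languages is $H_\sigma(n)-1$. It thus lies between $\sigma^{n-1}$ and $2(3\sigma+7/2)^{n-1}$.

*Proof.* We recall the standard argument. Given a chain $L_1\subsetneq L_2\subsetneq\cdots$, enumerate $L_1$ until the learner conjectures it, continue with an enumeration of $L_2$ until it conjectures $L_2$, and so on. This gives the lower bound.

Conversely, let $T$ be a finite set that contains a word of $L\setminus L'$ for all $n$-state languages $L\not\subseteq L'$. Then $L\cap T\subseteq L'\cap T$ implies $L\subseteq L'$. The learner switches to $L$ whenever the words of $T$ seen so far are exactly those of $L\cap T$. It converges to the target, and its conjectures form an increasing chain. ∎

## 4 Bounding chains via shared counterexamples

This section is devoted to the following theorem. By Lemma 3, it applies both to DFAs and to unambiguous NFAs.

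**Theorem 8.** Let $\lambda:=3\sigma+7/2$. Every chain of languages of dimension at most $d$ has length at most $2\lambda^d$.

Let us first describe the idea. We run a table-based learner on all members of the chain at once, and count the tables that appear. Tables are told apart by words consisting of an access word, a letter and a test word. Each new dimension may lengthen both the access word and the test word by one letter, which suggests a cost of $\sigma^2$ per dimension.

However, both words grow at once only when they come from the same counterexample. In a chain, two counterexamples of each length suffice for all members that share a table. In every other case only one word grows, at a cost of $\sigma$.

It suffices to treat finite chains. We fix one, remove $\emptyset$ and $\Sigma^*$ if they occur, and call the remaining members $L_1\subsetneq\dots\subsetneq L_N$. Their indicator functions satisfy $f_1\le\dots\le f_N$. A *window* is a non-empty interval of $[1,N]$.

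**Definition 9.** A *frame* of *level* $k\ge1$ is a triple $(I,S,E)$ such that:

- $I$ is a window;
- $S$ is a prefix-closed set of $k+1$ words, and $E$ is a suffix-closed set of $k$ words;
- for each $i\in I$, the vectors $\mathsf{row}_i(s):=(f_i(se))_{e\in E}$, for $s\in S$, are affinely independent.

Group the indices $i\in I$ according to the restriction of $f_i$ to $S\Sigma^{\le1}E$. By monotonicity, each group $J$ is a window. We call $(J,S,E)$ a *cell* of the frame, and give it level $k$.

Affinely independent rows come from affinely independent residuals, so every frame has level at most $d$.

### 4.1 Growing the frames

We begin with frames that cover the whole chain.

**Lemma 10.** The set $[1,N]$ can be partitioned into windows of frames, with at most two frames of each level $m\ge1$. A frame of level $m$ has the form
$$S=\{x_{\le j}\mid j\in[0,m]\},\qquad E=\{x_{>l}\mid l\in[1,m]\}$$
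for some $x\in\Sigma^m$. Moreover, $f_i(\epsilon)$ is constant on each of these windows.

*Proof.* Let $g_i:=f_i-f_i(\epsilon)$, which is not identically zero. Let $m_i\ge1$ be the least length of a word on which $g_i$ is non-zero. Group the indices by the pair $(f_i(\epsilon),m_i)$.

Where $f_i(\epsilon)=0$, the number $m_i$ is non-increasing in $i$. Where $f_i(\epsilon)=1$, it is non-decreasing. Hence each group is a window. In the first case, let $x$ be a shortest word in the smallest language of the group. In the second case, let $x$ be a shortest word outside its largest language. Then, for all $i$ in the group, $g_i$ is non-zero on $x$ and vanishes on all shorter words. Put $m:=|x|$.

Suppose that $\sum_jc_j=0$ and $\sum_jc_j\,\mathsf{row}_i(x_{\le j})=0$. Then $\sum_jc_j\,g_i(x_{\le j}x_{>l})=0$ for all $l\in[1,m]$. The value $g_i(x_{\le j}x_{>l})$ is zero for $j<l$ and non-zero for $j=l$. Taking $l=m,\dots,1$ in turn gives $c_m=\dots=c_1=0$, and then $c_0=0$. ∎

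Each cell determines a hypothesis. This is a real-valued function, which need not be the indicator function of a language.

**Lemma 11.** Let $(J,S,E)$ be a cell. There are a function $h\colon\Sigma^*\to\mathbb R$, row vectors $\mu(u)\in\mathbb R^S$ and column vectors $\nu(v)\in\mathbb R^S$ such that:

1. $h(uv)=\mu(u)\nu(v)$ for all words $u,v$;
2. the entries of each $\mu(u)$ sum to $1$, and for $s\in S$, $\mu(s)$ is the unit vector at $s$;
3. $h$ agrees with $f_i$ on $S\Sigma^{\le1}E$, for all $i\in J$.

*Proof.* Fix $i\in J$. The rows of $S$ form an affine basis of $\mathbb R^E$. So, for each letter $a$, there is a unique $S\times S$ matrix $M_a$ with row sums $1$ such that, for all $s\in S$,
$$\mathsf{row}_i(sa)=\sum_{s'\in S}M_a(s,s')\,\mathsf{row}_i(s').$$
Extend $a\mapsto M_a$ multiplicatively to words. Let $\mu(u)$ be the row of $M_u$ indexed by $\epsilon$, let $\nu(v):=M_v\,(f_i(s))_{s\in S}$, and let $h(w):=\mu(w)\nu(\epsilon)$.

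Item 1 is immediate, and products preserve the row sums. If $sa\in S$, then row $s$ of $M_a$ is the unit vector at $sa$. Item 2 follows, since $S$ is prefix-closed.

If $e\in E$ satisfies $\nu(e)=(f_i(se))_{s\in S}$, then $\nu(ae)=(f_i(sae))_{s\in S}$ by definition of $M_a$. Since $E$ is suffix-closed, induction on the length gives $\nu(v)=(f_i(sv))_{s\in S}$ for all $v\in\Sigma^{\le1}E$. This proves Item 3 for $i$, and hence for every index of $J$. ∎

The next lemma is where counterexamples are shared.

**Lemma 12.** Let $(J,S,E)$ be a cell of level $k$. After removing at most one index, $J$ can be partitioned into windows of frames, with at most two frames of each level $k+m$, for $m\ge1$. A frame of level $k+m$ has the form
$$S'=S\cup\{s\,x_{\le j}\mid j\in[1,m]\},\qquad E'=E\cup\{x_{>l}\,e\mid l\in[1,m]\}$$
for some $s\in S$, $e\in E$ and $x\in\Sigma^{m+1}$.

*Proof.* Take $h,\mu,\nu$ from Lemma 11. For $m\ge1$, let $J_m$ be the set of $i\in J$ such that $f_i$ agrees with $h$ on $S\Sigma^{\le m}E$. It is an intersection of intervals, hence an interval, and $J_1=J$. Since $\epsilon\in S\cap E$, an index lies in every $J_m$ only if $f_i=h$. There is at most one such index, and we remove it.

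Let $J_m^+$ be the set of $i\in J_m$ such that $f_i(w)>h(w)$ for some $w\in S\Sigma^{m+1}E$. It is a final segment of $J_m$, and a word $w$ that works for its least index works for all its indices. Let $J_m^-$ be the set of $i\in J_m\setminus J_m^+$ such that $f_i(w)<h(w)$ for some $w\in S\Sigma^{m+1}E$. It is an initial segment of $J_m$, and a word that works for its greatest index works for all its indices. These two sets partition $J_m\setminus J_{m+1}$.

Let $I$ be one of the two sets, assumed non-empty, and let $sxe$ be its common counterexample, with $|x|=m+1$. Put $p_j:=s\,x_{\le j}$ and $q_l:=x_{>l}\,e$. Fix $i\in I$, and let $u$ range over the family formed by the words of $S$ and by $p_1,\dots,p_m$. Suppose that
$$\sum_uc_u=0\qquad\text{and}\qquad\sum_uc_u\,f_i(uv)=0\quad\text{for all }v\in E'.$$
We show that all $c_u$ vanish.

The entries of $\xi:=\sum_uc_u\,\mu(u)$ sum to $0$. For $v\in E$, every word $uv$ lies in $S\Sigma^{\le m}E$, where $f_i=h$. Therefore
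$$0=\sum_uc_u\,h(uv)=\xi\,\nu(v)=\sum_{s'\in S}\xi(s')\,f_i(s'v).$$
The rows of $S$ are affinely independent, so $\xi=0$. Hence $\sum_uc_u\,h(uv)=0$ for *every* word $v$. With $g:=f_i-h$, we obtain
$$\sum_uc_u\,g(uq_l)=0\quad\text{for all }l\in[1,m].$$
If $u\in S$, or if $u=p_j$ with $j<l$, then $uq_l\in S\Sigma^{\le m}E$ and $g(uq_l)=0$. On the other hand, $g(p_lq_l)=g(sxe)\ne0$. Taking $l=m,\dots,1$ in turn shows that the coefficients of $p_m,\dots,p_1$ vanish. The remaining coefficients are then the entries of $\xi$, so they vanish too.

We have found $k+m+1$ affinely independent rows. This forces $|S'|=k+m+1$ and $|E'|=k+m$. As $S'$ is prefix-closed and $E'$ is suffix-closed, $(I,S',E')$ is a frame. ∎

We now build a tree. The children of the root are the frames of Lemma 10. The children of a frame are its cells, and the children of a cell are the frames of Lemma 12. Levels increase from one frame to the next and never exceed $d$, so the tree is finite.

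The windows that contain a given index lie on one branch, which ends at the cell where this index is removed. Since each cell removes at most one index, *the tree has at least $N$ cells.*

### 4.2 Counting the cells

Each frame of the tree introduces words $p_j=s\,x_{\le j}$ and $q_l=x_{>l}\,e$, for $j,l\in[1,m]$. For the children of the root, we take $s=e=\epsilon$. We call the $m(m+1)/2$ pairs $(p_j,q_l)$ with $l\le j$ the *anchors* of this frame, and give them its level. We also declare $(\epsilon,\epsilon)$ to be an anchor of level $1$.

All other pairs of words grow by at most one letter per level.

**Lemma 13.** Let $(I,S,E)$ be a frame of the tree, of level $k$, and let $p\in S$ and $q\in E$. There are an anchor $(p^\circ,q^\circ)$, of some level $k^\circ$, and words $y,y'$ such that
$$p=p^\circ y,\qquad q=y'q^\circ,\qquad|y|+|y'|\le k-k^\circ.$$

*Proof.* We use induction along the branch. If $(p,q)$ is an anchor of the frame, there is nothing to prove, so assume that it is not.

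For a child of the root, we have $|x|=k$, $p=x_{\le j}$ and $q=x_{>l}$ with $0\le j<l$. Then $|p|+|q|\le k-1$, and the anchor $(\epsilon,\epsilon)$ works.

Otherwise, the previous frame has level $k-m$, and $|x|=m+1$. If $p$ is a new word $p_j$, delete its last $j\le m$ letters to obtain $s$. If $q$ is a new word $q_l$, delete its first $m+1-l\le m$ letters to obtain $e$. If both words are new, then $j<l$, so the number of deleted letters is $j+m+1-l\le m$. In every case, deleting at most $m$ letters in total yields a pair of the previous frame, to which the induction hypothesis applies. ∎

*Proof of Theorem 8.* Let $C_k$ be the number of cells of level at most $k$, where the root counts as an additional cell of level $0$. Thus $C_0=1$, $C_k=0$ for $k<0$, and $N\le C_d-1$. Let $F_k$ and $A_k$ be the numbers of frames and anchors of level at most $k$. Lemmas 10 and 12 give
$$F_k\le2\sum_{m\ge1}C_{k-m},\qquad A_k\le1+\sum_{m\ge1}m(m+1)\,C_{k-m}.\tag{1}$$

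Call $i$ a *break* of a frame if $i$ and $i+1$ lie in two different cells of that frame. A frame has one more cell than it has breaks. An index $i$ is a break of at most one frame, because afterwards $i$ and $i+1$ never share a window. If $B_k$ is the number of breaks of frames of level at most $k$, then
$$C_k=1+F_k+B_k.\tag{2}$$

For each break $i$ of a frame $(I,S,E)$, choose a word of $S\Sigma^{\le1}E$ in $L_{i+1}\setminus L_i$. Different breaks receive different words, since the sets $L_{i+1}\setminus L_i$ are pairwise disjoint. The chosen word is non-empty, because $f_i(\epsilon)$ is constant on $I$. As $S$ is prefix-closed and $E$ is suffix-closed, it therefore lies in $S\Sigma E$.

If the frame has level at most $k$, then by Lemma 13 this word has the form $p^\circ zq^\circ$, where $1\le|z|\le k$ and $(p^\circ,q^\circ)$ is an anchor of level at most $k+1-|z|$. Hence
$$B_k\le\sum_{r=1}^k\sigma^rA_{k+1-r}.\tag{3}$$
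Combining (1), (2) and (3), we obtain
$$C_k\le\sum_{r=0}^k\sigma^r+2\sum_{m\ge1}C_{k-m}+\sum_{r,m\ge1}\sigma^r\,m(m+1)\,C_{k+1-r-m}.\tag{4}$$

It remains to solve this recurrence. Let $U_k:=\max_{0\le j\le k}C_j\lambda^{-j}$ and $\beta_k:=\lambda^{-k}\sum_{r=0}^k\sigma^r$. For $k\ge1$, dividing (4) by $\lambda^k$ gives $C_k\lambda^{-k}\le\beta_k+\kappa\,U_{k-1}$, where
$$\kappa:=2\sum_{m\ge1}\lambda^{-m}+\sum_{r\ge1}\sigma^r\lambda^{1-r}\sum_{m\ge1}m(m+1)\lambda^{-m}=\frac2{\lambda-1}+\frac{2\sigma}{\lambda-\sigma}\cdot\frac{\lambda^3}{(\lambda-1)^3}.$$
With $t:=\lambda-1$, we have $2\sigma/(\lambda-\sigma)=(t-\frac52)/(t+\frac{11}4)$. Since $t\ge4$,
$$1-\kappa=\frac{t^2(t-2)(t+\frac{11}4)-(t+1)^3(t-\frac52)}{t^3(t+\frac{11}4)}=\frac{\frac14t^3-t^2+\frac{13}2t+\frac52}{t^3(t+\frac{11}4)}>0.$$
Thus $U_k\le U_{k-1}+\beta_k$. As $U_0=\beta_0=1$, it follows that
$$U_d\le\sum_{k\ge0}\beta_k=\frac{\lambda^2}{(\lambda-1)(\lambda-\sigma)}=\frac{36\sigma^2+84\sigma+49}{24\sigma^2+62\sigma+35}\le\frac32.$$
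The original chain has at most $N+2\le C_d+1$ members. This is $2$ for $d=0$, and at most $\frac32\lambda^d+1\le2\lambda^d$ for $d\ge1$. ∎

## 5 Two limitations

### 5.1 Word counting cannot give the bound

One might hope to explain Theorem 4 by counting a better chosen set of words than $\Sigma^{\le2n-2}$. A *counting metric* is a function $\omega\colon\Sigma^*\to\mathbb R_{\ge0}$ with finite support. It gives a DFA $\mathcal A$ the score $\sum_{w\in\mathcal L(\mathcal A)}\omega(w)$. We call it *$n$-sound* if, for every finite $\mathcal P$, every DFA of least score in $\mathsf{Rec}(\mathcal P,n)$ is language-minimal.

The indicator function of $\Sigma^{\le2n-2}$ is $n$-sound [BN25, Proposition 4]. Up to a constant factor in the base, its support is as small as possible.

**Theorem 14.** For $n\ge2$, the support of every $n$-sound counting metric has at least $\lfloor\sigma/3\rfloor^{2n-2}$ words.

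*Proof.* The support $T$ meets $L'\setminus L$ for all $n$-state languages $L\subsetneq L'$. Otherwise, for $\mathcal P:=L\cap T$, a minimal DFA for $L'$ would have least score without being language-minimal. It thus suffices to find $\lfloor\sigma/3\rfloor^{2n-2}$ such pairs with pairwise disjoint differences.

Take disjoint sets $R,X,Y\subseteq\Sigma$ of size $\lfloor\sigma/3\rfloor$. Choose $2n-2$ parameters $r\in R$, $x_1,\dots,x_{n-1}\in X$ and $y_2,\dots,y_{n-1}\in Y$. The DFA $\mathcal B$ has states $[0,n-1]$, initial state $0$ and single final state $1$. Its transitions are as follows:

- $r$ leads from every state to $1$;
- $x_i$ leads from $i$ to $\min(i+1,n-1)$;
- $y_i$ leads from $i$ to $i-1$;
- all other transitions lead to $0$.

The DFA $\mathcal A$ is obtained by redirecting the $x_{n-1}$-loop at $n-1$ to the state $0$.

In both DFAs, a word is accepted exactly when it contains $r$ and, after its last $r$, the run avoids $0$ and ends in $1$. Hence $\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal B)$. The difference consists of the words of $\mathcal L(\mathcal B)$ for which this last part of the run uses the loop. It contains $r\,x_1\cdots x_{n-1}\,y_{n-1}\cdots y_2$.

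Any word of the difference determines all parameters. Its last letter in $R$ is $r$. From there on, letters of $X$ move up (or loop at $n-1$) and letters of $Y$ move down, so the states visited can be read off from the word. The run climbs to $n-1$, takes the loop and returns to $1$, which reveals every $x_i$ and every $y_i$. The differences are therefore pairwise disjoint. ∎

### 5.2 Nondeterministic automata have longer chains

By Theorem 8, chains of languages of unambiguous NFAs with $n$ states have length at most $2\lambda^n$. For general NFAs, the degree in $\sigma$ is exponential in $n$.

**Proposition 15.** Let $n\ge2$, $m:=\binom n{\lfloor n/2\rfloor}$ and $\sigma\ge m$. There is a chain of $\lfloor\sigma/m\rfloor^m$ languages accepted by NFAs with $n$ states.

*Proof.* Let $Q$ be a set of $n$ states, let $Q_1,\dots,Q_m$ be its subsets of size $\lfloor n/2\rfloor$, and let $Q_{m+1}:=Q$. Take disjoint sets $\Sigma_1,\dots,\Sigma_m\subseteq\Sigma$ of size $\lfloor\sigma/m\rfloor$.

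For $x\in\Sigma_1\cdots\Sigma_m$, define an NFA with initial states $Q_1$ and all states final. On a letter $a\in\Sigma_j$, a state of $Q_j$ has no successor if $a<x_j$, and has successors $Q_{j+1}$ if $a=x_j$. In all other cases, the set of successors is $Q$.

The sets $Q_1,\dots,Q_m$ are pairwise incomparable. Hence every letter outside $\Sigma_j$ sends $Q_j$ to $Q$, and every letter sends $Q$ to $Q$. The rejected words are thus those with a prefix $x_{\le j-1}a$, where $a\in\Sigma_j$ and $a<x_j$. As in Proposition 6, this set grows strictly with $x$ in lexicographic order. ∎

## 6 Conclusion

We have shown that the longest chain of $n$-state languages has length $(\Theta(\sigma))^{n-1}$, while a sound counting metric needs $(\Theta(\sigma))^{2n-2}$ words. The metric of Bordais and Neider is thus close to optimal as a way of comparing all pairs of DFAs, but it greatly overestimates the length of a descent. Our lower bounds for the symbolic algorithm rely on unfavorable answers of the solver, so they are consistent with the short runs observed in [BN25].

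For a fixed alphabet, we have not found the exact base of the exponential. It is at least $\sigma$, at most $3\sigma+7/2$, and strictly less than $\sigma^2$. We conjecture that $H_\sigma(n)=\sigma^{n+o(n)}$.

## References

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2), 1987.

[AP18] F. Avellaneda and A. Petrenko. Inferring DFA without negative examples. *ICGI*, 2018.

[BBB+00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM* 47(3), 2000.

[BN25] B. Bordais and D. Neider. Learning DFAs from positive examples only via word counting. arXiv:2511.08431, 2025.

[Cho78] T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Transactions on Software Engineering* 4(3), 1978.

[FK17] L. Fleischer and M. Kufleitner. Green's relations in finite transformation semigroups. arXiv:1703.04941, 2017.

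[FPP+26] N. Flammarion, C. Pabbaraju, H. Papazov, M. Stouras and O. Svensson. Space-efficient language generation in the limit. arXiv:2606.25777, 2026.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control* 10(5), 1967.

[LS06] W. Luo and O. Schulte. Mind change efficient learning. *Information and Computation* 204(6), 2006.

[Moo56] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, Princeton University Press, 1956.

[RGB+23] R. Roy, J.-R. Gaglione, N. Baharisangari, D. Neider, Z. Xu and U. Topcu. Learning interpretable temporal properties from positive examples only. *AAAI*, 2023.

[Sch78] E. M. Schmidt. *Succinctness of descriptions of context-free, regular and finite languages.* PhD thesis, Cornell University, 1978.

[Vas73] M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics* 9(4), 1973.

## A Small alphabets: the proof of Theorem 5

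We show that two consecutive members of a chain differ on a short word, on a compressible word, or on a set of words of large weight. Each of these can happen only a limited number of times.

**Constants.** Fix $\sigma$, and choose the following constants in order.

1. Choose $0<\gamma\le1/100$ such that, for large $n$, there are at most $2^{n/8}$ lists of at most $28\gamma n$ integers whose absolute values sum to at most $8n$. This is possible, as there are $2^{O(\gamma\log(1/\gamma))n}$ such lists.
2. Let $K:=\lceil2/\gamma\rceil$ and $\rho:=(1+(2\sigma)^{-K})^{\gamma/(\sigma K)}>1$.
3. Choose a rational $z$ with $1/(2\sigma)\le z<1/\sigma$ and $z^2\rho>\sigma^{-2}$. Let $b$ be its denominator.
4. Choose $\eta>0$ such that $(K+2)\sigma\eta\le\gamma$ and $\tau:=z^2\rho\,b^{-\eta}>\sigma^{-2}$.

Let $n$ be large, and consider a chain of $n$-state languages. For each pair $L\subsetneq L'$ of consecutive members, choose a shortest word $w\in L'\setminus L$. These words are distinct, so at most $\sigma^{(2-\eta)n+1}$ pairs have $|w|<(2-\eta)n$.

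Consider now a pair for which $\ell:=|w|$ satisfies $(2-\eta)n\le\ell\le2n-2$. Let $\mathcal A$ and $\mathcal B$ be the minimal DFAs of $L$ and $L'$, and put $m:=\ell-n+1$. The *depth* of a state is the least length of a word that reaches it.

**The two runs on $w$.** The languages $L$ and $L'$ agree up to length $\ell-1=m+n-2$. Hence two words of length at most $m$ reach the same state in $\mathcal A$ if and only if they do so in $\mathcal B$. This has the following consequence:

$(*)$ If $|u|\le t\le m$, and $u$ reaches the same state as $w_{\le t}$ in one of the two DFAs, then $u\,w_{>t}\in L'\setminus L$.

Since $w$ is shortest, the state reached by $w_{\le t}$ has depth $t$ in both DFAs, for every $t\le m$.

For each $t\in[m,\ell]$, join by an edge the states that $w_{\le t}$ reaches in $\mathcal A$ and in $\mathcal B$. A shortest word distinguishing these two states has length exactly $\ell-t$. These $n$ edges are therefore distinct. They form a forest, since the ends of the edge with the largest $t$ on a cycle would agree on all words of length at most $\ell-t$. Hence they touch more than $n$ states.

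So one of the two DFAs, call it $\mathcal D$, visits more than $n/2$ distinct states at times in $[m,\ell]$. Let $q_0,\dots,q_\ell$ be its run on $w$. The *spine* is the path $q_0,\dots,q_m$, with the $m$ transitions taken along it. At most $\eta n$ states lie off the spine. A transition is *extra* if the run uses it and it is not on the spine. The depth rises by at most $1$ per step, so its total rise and its total drop along the run are each at most $2n$.

**Case 1: there are at most $4\gamma n$ extra transitions.** Mark $q_0$, $q_m$, $q_\ell$ and both ends of every extra transition. The marked states divide the spine into at most $9\gamma n$ segments. Whenever the run visits an unmarked spine state after time $m$, it traverses the whole segment of that state between times $m$ and $\ell$. It visits at least $n/2-\eta n-8\gamma n-3\ge n/4$ such states.

Choose one traversal of each of these segments. This gives at most $9\gamma n$ disjoint factors of $w_{>m}$, of total length at least $n/4$. Each is a copy of a factor of $w_{\le m}$, whose position is the depth at which the traversal starts.

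Thus $w$ is determined by its at most $7n/4$ letters outside these factors, together with a list of integers. The list contains $\ell$ and, for each factor in order of occurrence, its length, the gap before it, and the change of starting depth since the previous factor (initially, since depth $0$). It has at most $28\gamma n$ entries, whose absolute values sum to at most $2n+2n+4n$. Hence at most $\sigma^{15n/8}$ pairs fall under Case 1.

**Case 2: there are more than $4\gamma n$ extra transitions.** At most $2n/K\le\gamma n$ of them lower the depth by $K$ or more. At most $\sigma\eta n$ start off the spine. Among the others, at most $(K+1)\sigma\eta n$ end off the spine, because the target leaves at most $K+1$ choices for the source. So at least $2\gamma n$ extra transitions lead from $q_t$ to $q_{t'}$, with $t,t'\le m$ and $t-K<t'\le t+1$.

Let $G(Z):=\sum_{v\in L'\setminus L}Z^{|v|}$. We claim that $G(z)\ge\tau^n$.

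Suppose first that at least $\gamma n$ of these transitions have $t'=t+1$. Then at least $\gamma n/\sigma$ letters of $w_{\le m}$ can be replaced independently without changing the states visited in $\mathcal D$. By $(*)$, all resulting words lie in $L'\setminus L$. Hence $G(z)\ge z^{2n}2^{\gamma n/\sigma}\ge\tau^n$.

Otherwise, at least $\gamma n$ of them have $t'\le t$, and close a cycle of length at most $K$ along the spine. They have at least $\gamma n/\sigma$ distinct sources $q_t$. Keeping the sources in the most frequent class of $t$ modulo $K$ gives at least $\gamma n/(\sigma K)$ vertex-disjoint cycles in $\mathcal D$.

For a DFA, let $M$ be the matrix that counts its transitions between each two states, and let $\Delta(Z):=\det(\mathrm{Id}-ZM)$. By Cramer's rule, the length generating function of its language is an integer polynomial of degree less than $n$, divided by $\Delta$. Since $G$ is the difference of two such functions and has no term of degree less than $\ell$,
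$$G(Z)=\frac{Z^\ell R(Z)}{\Delta_{\mathcal A}(Z)\,\Delta_{\mathcal B}(Z)}$$
for an integer polynomial $R$ of degree at most $2n-1-\ell\le\eta n$. As $G(z)>0$, we have $|R(z)|\ge b^{-\eta n}$.

Since $z<1/\sigma$, we also have
$$\frac1{\Delta(z)}=\exp\sum_{j\ge1}\frac{\operatorname{tr}(M^j)\,z^j}{j}.$$
This quantity is at least $1$, and it cannot increase when transitions are deleted. Keeping only the disjoint cycles of $\mathcal D$ shows that
$$1/\Delta_{\mathcal D}(z)\ge(1-z^K)^{-\gamma n/(\sigma K)}\ge\rho^n.$$
Hence $G(z)\ge z^{2n}b^{-\eta n}\rho^n=\tau^n$, which proves the claim.

The sets $L'\setminus L$ are pairwise disjoint, so their values $G(z)$ sum to at most $1/(1-\sigma z)$. Thus at most $\tau^{-n}/(1-\sigma z)$ pairs fall under Case 2.

Altogether, for large $n$,
$$H_\sigma(n)\le1+\sigma^{(2-\eta)n+1}+\sigma^{15n/8}+\frac{\tau^{-n}}{1-\sigma z}.$$
The theorem follows with $c:=\max(\sigma^{2-\eta},\sigma^{15/8},1/\tau)<\sigma^2$. ∎
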